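# Sharp Exploration Limits for Least-Squares Methods in Optimal Stopping Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares methods for optimal stopping with discount factor α are known to converge if the sampling chain leaves the true dynamics with probability β < 1 − α². This letter determines how far that limit can be raised in the worst case, for linear features and independent samples. With n states and an arbitrary exploration matrix, the exact limit is determined by the largest eigenvalue of a Kac–Murdock–Szegő matrix. For fixed α, it exceeds 1 − α² by (1 + o(1))(πα/n)². If exploration consists of restarts from a distribution chosen from the m features, without knowledge of the dynamics, the best limit valid on all finite state spaces exceeds 1 − α² by (1 + o(1))(2πα ln α / ln m)². An optimal experimental design attains this gain. Finally, the known error constant of the projected equation is shown to be optimal for β < 1 − α² once n is large enough. At β = 1 − α², the optimal constant is asymptotic to 2n/π.**

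***Index Terms*—Optimal stopping problem, approximate dynamic programming, off-policy sampling, lower bounds.**

## I. Introduction

Optimal stopping problems with many states are often solved by projecting the Bellman equation onto the span of a few features. The resulting algorithms converge when states are sampled from the steady-state distribution of the chain [1], [2]. Other distributions can represent rare states better, but they can also cause divergence [3].

Forootani, Tipaldi, Iervolino and Dey [4] study a compromise, in which the sampling chain makes an exploratory move with probability at most β. For $\beta<1-\alpha^2$, they prove that their Projected Value Iteration (PVI) and Least-Squares Policy Evaluation (LSPE) algorithms converge. The contraction modulus is at most $\bar\alpha=\alpha/\sqrt{1-\beta}$, and the error constant is at most $(1-\bar\alpha^2)^{-1/2}$. For linear equations, this condition goes back to Bertsekas and Yu [5].

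The closest work on its sharpness is by Hallak, Tamar, Munos and Mannor [6], who treat policy evaluation with equivalent weights. They refine $\bar\alpha$ by a factor that depends on the chain and can be arbitrarily close to one. They also show, with two states, that the norm bound is tight. However, loss of contraction in one norm does not imply divergence. As shown below, two-state chains tolerate almost twice as much exploration when α is near one. Convergence conditions for a given instance appear in [7] and [8]. Lower bounds on error constants, matching up to constant factors, appear in [9] for on-policy sampling and in [10] for unrestricted off-policy sampling. These results do not identify the largest admissible β.

This letter identifies it. After the background of Section II and two extremal inequalities in Section III, the contributions are: (i) the exact worst-case exploration limit and convergence rate for every number of states, see Section IV; (ii) upper and lower bounds on the error constant that differ by one state, see Section IV-A; (iii) sharp asymptotics for the best limit attainable by choosing a restart distribution from the features, see Section V. The gain in (iii) does not depend on the number of states, and it decays only as $1/\ln^2m$ for fixed α. The lower bounds concern the projected equation and the two algorithms above, not arbitrary estimators. Section VI revisits the example of [4], and Section VII concludes.

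## II. Optimal Stopping With Enhanced Exploration

Consider an irreducible transition matrix $P$ on $n\ge2$ states, positive continuation and stopping costs $g$ and $G$, and $\alpha\in(0,1)$. Define

$$\mathcal TV=\min\{G,\,g+\alpha PV\},\qquad \mathcal HV=g+\alpha P\min\{G,V\}.$$

Their fixed points are the optimal cost and the optimal continuation cost, respectively. In [4], the error bound is stated for $\mathcal T$ and the iterations use $\mathcal H$. Componentwise,

$$|\mathcal HV_1-\mathcal HV_2|\le\alpha P|V_1-V_2|,\tag{1}$$

and the same holds for $\mathcal T$.

Exploration of *level* $\beta\in(0,1)$ uses the matrix $\bar P=(I-\mathcal B)P+\mathcal BQ$. Here $Q$ is stochastic, and $\mathcal B$ is diagonal with entries in $[0,\beta]$. Let ξ be the steady-state distribution of $\bar P$. Throughout, $\gamma=1-\beta$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are weighted by ξ.

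Since $\xi'\ge\gamma\xi'P$, Jensen's inequality gives $\|\alpha Pf\|\le\bar\alpha\|f\|$. Moreover, $\nu=(\xi-\gamma P'\xi)/\beta$ is a probability vector, and

$$\xi'=\beta\sum_{t\ge0}\gamma^t\nu'P^t.\tag{2}$$

Conversely, every probability vector ν arises from *restart exploration*, which means $\mathcal B=\beta I$ and $Q=\mathbf 1\nu'$.

Some constructions below start from a reducible $P$, with ξ defined by (2). It is then replaced by the positive matrix $P_\epsilon=(1-\epsilon)P+\epsilon\mathbf{11}'/n$. Since (2) is continuous in $P$, strict inequalities persist for small ε.

Let $\Phi\in\mathbb R^{n\times m}$ have rank $m$ and rows $\phi(i)'$. Let Π be the orthogonal projection onto its range $\mathcal V$. The PVI algorithm is $\Phi r_{k+1}=\Pi\mathcal H(\Phi r_k)$. The LSPE algorithm is

$$r_{k+1}=\arg\min_r\sum_{t=0}^k\Big(\phi(i_t)'r-g(i_t)-\alpha\min\{G(j_t),\phi(j_t)'r_k\}\Big)^2,\tag{3}$$

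where the pairs $(i_t,j_t)$ are independent with law $\xi_ip_{ij}$. We set $r_{k+1}=r_k$ until the minimiser is unique. As in the convergence analysis of [4, Sec. V-A], no sample is discarded.

A scheme $(P,\mathcal B,Q,\Phi)$ is called:

- *convergent* if, for all positive costs, $\Phi r=\Pi\mathcal H(\Phi r)$ has a unique solution $r^*$, and both algorithms converge to it from every $r_0$ (LSPE with probability 1);
- *divergent* if, for all positive costs, there is an $r_0$ from which PVI is unbounded and LSPE is unbounded with positive probability.

## III. Two Extremal Inequalities for Markov Chains

For a bounded real sequence $x=(x_t)_{t\ge0}$, put

$$S(x)=\sum_{t\ge0}\gamma^tx_t^2,\qquad C(x)=\sum_{t\ge0}\gamma^tx_tx_{t+1}.$$

Let $(X_t)$ be the chain with transition matrix $P$ and initial law ν. For $x_t=f(X_t)$, relation (2) gives

$$\|f\|^2=\beta E[S(x)],\qquad\langle f,Pf\rangle=\beta E[C(x)].\tag{4}$$

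Let $\mathcal X_n$ be the space of sequences that are constant from $t=n-1$ on. The *path chain* has states $0,\dots,n-1$, transitions $t\to\min\{t+1,n-1\}$, and restarts at 0. Its functions correspond to the elements of $\mathcal X_n$, and for it (4) holds without expectations.

Let $\Lambda_n$ be the largest eigenvalue of the Kac–Murdock–Szegő matrix $K=[\gamma^{|s-t|/2}]_{s,t=0}^{n-1}$ [11], and set

$$W_n(\beta)=1+\frac{\beta}{2(1-\beta)}\Big(1-\frac1{\Lambda_n}\Big).\tag{5}$$

The first lemma shows that the path chain is the worst of all $n$-state chains. It is a Markov chain counterpart of the numerical radius bound for nilpotent operators in [12]. Its monotonicity step is a standard supermodularity argument [13].

*Lemma 1:* For every $n$-state chain, every exploration of level β and every $f\in\mathbb R^n$,

$$\langle f,Pf\rangle\le W_n\|f\|^2.\tag{6}$$

Moreover, $W_n=\max_{0\ne x\in\mathcal X_n}C(x)/S(x)$, and the path chain attains equality in (6) with a positive $f$.

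*Proof:* For $x\in\mathcal X_n$, set $x_{-1}=0$ and $z_t=\gamma^{t/2}(x_t-x_{t-1})$ for $0\le t<n$. This maps $\mathcal X_n$ bijectively onto $\mathbb R^n$. Expanding $x_t=\sum_{s\le t}(x_s-x_{s-1})$ and summing geometric series gives

$$\beta S(x)=\sum_{s,t}\gamma^{\max\{s,t\}-(s+t)/2}z_sz_t=z'Kz.$$

Also, $z'z=(1+\gamma)S(x)-2\gamma C(x)$. Hence

$$\frac{C(x)}{S(x)}=\frac1{2\gamma}\Big(1+\gamma-\beta\frac{z'z}{z'Kz}\Big).$$

The maximum is $W_n$. It is attained at the positive Perron vector of $K$, for which $x$ is positive.

Now take an arbitrary chain, and let $Y$ be the set of values of $f$. For $y\in Y$, let $U(y)$ be the maximum of $C(x)-W_nS(x)$ over $Y$-valued sequences with $x_0=y$. This is a finite discounted dynamic program, so

$$U(y)=\max_{v\in Y}\{yv-W_ny^2+\gamma U(v)\}.$$

Choose a maximiser $\sigma(y)$ for each $y$. Adding the optimality inequalities at $y_1$ and $y_2$ gives

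$$(y_1-y_2)(\sigma(y_1)-\sigma(y_2))\ge0.$$

Thus σ is nondecreasing, and the optimal sequence $y,\sigma(y),\sigma^2(y),\dots$ is strictly monotone until it becomes constant. Since $|Y|\le n$, it lies in $\mathcal X_n$. Therefore $U\le0$, and (4) yields (6). ■

The second lemma bounds $C/S$ when a sequence can grow only for a limited time or by a limited factor.

*Lemma 2:* Let $N\ge1$ be an integer. Suppose that (a) $x$ is constant from $t=N$ on, or (b) $x_t^2\le\gamma^{-N}x_0^2$ for all $t$. Then

$$\sqrt\gamma\,C(x)\le\Big(1-\frac1{2L_N^2}\Big)S(x),\qquad L_N=\frac1{2\sin\frac{\pi}{2N+2}}+\frac{\sqrt{N+1}}{1-\sqrt\gamma}.$$

*Proof:* Put $u_t=\gamma^{t/2}x_t$ and $u_{-1}=0$. Define

$$D=\sum_{t\ge0}(u_t-u_{t-1})^2=2S(x)-2\sqrt\gamma\,C(x),\qquad T=\sum_{t\ge N}u_t^2.$$

In case (a), the terms of $D$ with $t>N$ sum to $(1-\sqrt\gamma)^2T$. In case (b), $T\le u_0^2/\beta\le D/\beta$. In both cases, $T\le D/(1-\sqrt\gamma)^2$.

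Let $v_t=u_t-u_N(t+1)/(N+1)$ for $-1\le t\le N$, and let $v_t=0$ afterwards. Then $v_{-1}=v_N=0$. On this interval, the increments of $v$ are those of $u$ minus their mean, so their squares sum to at most $D$. The second-difference matrix of order $N$ has smallest eigenvalue $4\sin^2\frac\pi{2N+2}$. Thus

$$\sum_tv_t^2\le\frac{D}{4\sin^2\frac\pi{2N+2}},\qquad\sum_t(u_t-v_t)^2\le Nu_N^2+T\le(N+1)T.$$

The triangle inequality gives $S(x)\le L_N^2D$, which is the claim. ■

Note that $L_N\sim N/\pi$ as $N\to\infty$, uniformly for γ bounded away from 1.

For the opposite direction, take $N\ge2$. The *sine sequence* is $x_t=\gamma^{-t/2}\sin(\pi t/N)$ for $t\le N$, and zero afterwards. It satisfies

$$S(x)=N/2,\qquad\sqrt\gamma\,C(x)=(N/2)\cos(\pi/N).\tag{7}$$

Deleting its initial zero preserves $C/S$ and gives an element of $\mathcal X_N$. Lemmas 1 and 2 therefore imply

$$\cos(\pi/n)\le\sqrt\gamma\,W_n\le1-\frac1{2L_{n-1}^2}.\tag{8}$$

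## IV. The Exact Exploration Limit for n States

This section first connects the inequalities above to the nonlinear algorithms. Let $\mathcal K$ be the set of nonzero functions $h=(e_1^2+\dots+e_q^2)^{1/2}$, where $q\ge1$, each $e_k\in\mathcal V$, and operations are componentwise. Define

$$w=\sup_{h\in\mathcal K}\frac{\langle h,Ph\rangle}{\|h\|^2}.$$

*Lemma 3:* If $\alpha w<1$, the scheme is convergent, and the PVI error is $O(\rho^k)$ for every $\rho>\alpha w$. With $V^*$ the fixed point of $\mathcal H$,

$$\|V^*-\Phi r^*\|^2\le\Big(1+\frac{\bar\alpha^2}{(1-\alpha w)^2}\Big)\|V^*-\Pi V^*\|^2.\tag{9}$$

The deterministic statements also hold with $\mathcal T$ in place of $\mathcal H$.

*Proof:* Fix $\rho\in(\alpha w,1)$ and $V_1,V_2\in\mathcal V$. Let

$$u_k=\rho^{-k}\big((\Pi\mathcal H)^kV_1-(\Pi\mathcal H)^kV_2\big).$$

Since Π is an orthogonal projection, (1) gives $\rho\|u_{k+1}\|^2\le\alpha\langle|u_{k+1}|,P|u_k|\rangle$. Put $h=(\sum_{k=0}^qu_k^2)^{1/2}$. By the Cauchy–Schwarz inequality, $\sum_{k<q}|u_{k+1}(i)||u_k(j)|\le h(i)h(j)$. Hence

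$$\rho\sum_{k=1}^q\|u_k\|^2\le\alpha\langle h,Ph\rangle\le\alpha w\sum_{k=0}^q\|u_k\|^2.$$

It follows that $\sum_{k\ge1}\|u_k\|^2\le\frac{\alpha w}{\rho-\alpha w}\|u_0\|^2$. So $d(V_1,V_2)=\sup_k\|u_k\|$ is a metric on $\mathcal V$ that lies within constant factors of $\|V_1-V_2\|$. In this metric, $\Pi\mathcal H$ is a contraction with modulus ρ. This proves existence and uniqueness of $r^*$, and the PVI rate.

For LSPE, we use the perturbation argument of [2], [4]. By the law of large numbers, the update (3) at any $V\in\mathcal V$ differs from $\Pi\mathcal HV$ by at most $o(1)(1+\|V\|)$, with probability 1. Thus $d_k=d(\Phi r_k,\Phi r^*)$ satisfies $d_{k+1}\le\rho d_k+o(1)(1+d_k)$, and $d_k\to0$.

Finally, let $e=\Phi r^*-\Pi V^*=\Pi(\mathcal H\Phi r^*-\mathcal HV^*)$. By (1),

$$\|e\|^2\le\alpha w\|e\|^2+\bar\alpha\|e\|\,\|V^*-\Pi V^*\|.$$

Pythagoras' theorem gives (9). The deterministic arguments used only (1), so they apply to $\mathcal T$. ■

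*Lemma 4:* Suppose that the columns of Φ are nonnegative with disjoint supports, and that one column $f$ satisfies $a:=\alpha\langle f,Pf\rangle/\|f\|^2>1$. Then the scheme is divergent.

*Proof:* Let $y_k$ be the coefficient of $f$ in $\Phi r_k$. By disjointness, $\min\{G,\Phi r_k\}\le G+y_kf$, and the least-squares problem separates over the columns. Thus PVI satisfies $y_{k+1}\le b+ay_k$ for a constant $b>0$. It diverges if $y_0<-b/(a-1)$.

From its first update $k_0$ on, LSPE satisfies $y_{k+1}\le b+a_ky_k$, for a possibly larger constant $b$. Here, with probability 1,

$$a_k=\alpha\frac{\sum_{t\le k}f(i_t)f(j_t)}{\sum_{t\le k}f(i_t)^2}\to a.$$

The event $f(i_0)f(j_0)>0$ has positive probability, and on it every $a_k$ is positive. With $A_k=a_{k_0}\cdots a_k$, we then have

$$y_{k+1}\le A_k\Big(y_0+b\sum_{j\ge k_0}A_j^{-1}\Big).$$

The series is almost surely finite on this event and does not depend on $r_0$. So $y_k\to-\infty$ with positive probability if $y_0$ is sufficiently negative. ■

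Restricting to $r_0\ge0$ does not restore an error bound. To see this, take $g\equiv1$ and $G\equiv M\ge1/(1-\alpha)$ in Lemma 4, so that $V^*\equiv1/(1-\alpha)$. The iterates stay nonnegative. At any nonnegative fixed point, the coefficient $y$ of $f$ satisfies $y\max f>M$, since otherwise $y>ay$. Hence the error of any limit is unbounded as $M\to\infty$, while $V^*$ stays fixed.

*Theorem 1:* For $n\ge2$, the equation $\alpha W_n(\beta)=1$ has a unique root $\bar\beta_n\in(0,1)$.

1) If $\beta<\bar\beta_n$, every $n$-state scheme of level β is convergent. The worst-case geometric rate of PVI is exactly $\rho_n:=\alpha W_n(\beta)$.

2) If $\beta>\bar\beta_n$, there is a divergent $n$-state scheme of level β with one positive feature and a positive matrix $P$.

3) We have $\bar\beta_2=4(1-\alpha)/(2-\alpha)^2$ and

$$1-\alpha^2<\bar\beta_n\le1-\alpha^2\cos^2(\pi/n).\tag{10}$$

For fixed α, $\bar\beta_n=1-\alpha^2+(1+o(1))(\pi\alpha/n)^2$ as $n\to\infty$. For fixed $n$, $\bar\beta_n/(1-\alpha^2)\to n/(n-1)$ as $\alpha\to1$.

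*Proof:* By Lemma 1 and the perturbation $P_\epsilon$, the number $W_n(\beta)$ is the supremum of $\langle f,Pf\rangle/\|f\|^2$ over all $n$-state instances of level β. It is therefore nondecreasing in β. It is analytic, because $\Lambda_n$ is a simple eigenvalue. It tends to 1 as $\beta\to0$. It tends to infinity as $\beta\to1$, since $W_n\ge W_2=(1+\gamma^{-1/2})/2$. Hence it is strictly increasing, and the root is unique.

Since $w\le W_n$, Lemma 3 gives convergence and the upper bound on the rate.

Next take the perturbed path chain, with the maximiser of Lemma 1 as the only feature. The number $a$ of Lemma 4 tends to $\rho_n$ as $\epsilon\to0$, which proves 2). If instead $\rho_n<1$ and $G$ is large, PVI is affine with slope $a$ near its fixed point. So the rate in 1) cannot be reduced.

The formula for $W_2$ gives $\bar\beta_2$. Substituting $W_n=1/\alpha$ into (8) gives (10) and the expansion in $n$. As $\alpha\to1$, we have $\bar\beta_n\le\bar\beta_2\to0$, so $\Lambda_n\to n$ at the root. The last limit then follows from (5). ■

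For α near one, exploring at a single state is asymptotically as harmful as exploring everywhere. Take the transitions $i\to\min\{i+1,n\}$, and explore only from state $n$, to state 1, with probability β. Then $\xi\propto(\beta,\dots,\beta,1)$. For $f(i)=i/n$, the difference $\alpha\langle f,Pf\rangle-\|f\|^2$ is a positive multiple of

$$\alpha\beta\frac{n-1}{2n}-(1-\alpha)(1+O(n\beta)).$$

For fixed $n$ and $\beta=c(1-\alpha^2)$ with $c>n/(n-1)$, this is positive when α is near one. Since $\bar P$ is irreducible, the sign persists under $P_\epsilon$, and Lemma 4 applies.

### A. Error Analysis

Fix either $\mathcal T$ or $\mathcal H$, with fixed point $V^*$ and projected fixed point $\Phi r^*$. For $\beta<\bar\beta_n$, let $\kappa_n$ be the smallest constant such that

$$\|V^*-\Phi r^*\|\le\kappa_n\|V^*-\Pi V^*\|$$

for all $n$-state schemes of level β and all positive costs. Define

$$\psi(a)=\frac{\sqrt{1-2a+\bar\alpha^2}}{1-a}.$$

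*Theorem 2:* For $n\ge3$ and $\beta<\bar\beta_n$,

$$\psi(\min\{\rho_{n-1},\bar\alpha^2\})\le\kappa_n\le\psi(\min\{\rho_n,\bar\alpha^2\}).\tag{11}$$

Two features suffice for the lower bound. In particular:

1) If $\bar\alpha\le\cos(\pi/(n-1))$, then $\kappa_n=(1-\bar\alpha^2)^{-1/2}$, which is the constant of [4, Cor. 1].

2) If $\beta=1-\alpha^2$ with α fixed, then $\kappa_n\sim2n/\pi$ as $n\to\infty$.

*Proof:* For the upper bound, assume $e=\Phi r^*-V^*\ne0$. Let $z$ be the image of $\Phi r^*$ under the operator, minus $V^*$. The residual $R=e-z$ is orthogonal to $\mathcal V$. By (1) and Lemma 1, $\|z\|\le\bar\alpha\|e\|$ and $a:=\langle e,z\rangle/\|e\|^2\le\rho_n$. Therefore

$$(1-a)\|e\|^2=\langle\Pi V^*-V^*,R\rangle\le\|V^*-\Pi V^*\|\,\|e\|\sqrt{1-2a+\bar\alpha^2}.$$

The derivative of $\psi^2$ is $2(\bar\alpha^2-a)/(1-a)^3$, so the upper bound follows.

For the lower bound, put $a=\min\{\rho_{n-1},\bar\alpha^2\}$. On the connected set $\mathcal X_{n-1}\setminus\{0\}$, the ratio $C/S$ takes the values 0 and $W_{n-1}$. So some $y$ in this set has $\alpha C(y)/S(y)=a$. On the $n$-state path chain, let $e$ correspond to $(0,y_0,y_1,\dots)$, and let $R=e-\alpha Pe$. Then $\alpha\langle e,Pe\rangle=a\|e\|^2$ and $\|\alpha Pe\|=\bar\alpha\|e\|$. Hence

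$$\frac{\|e\|\,\|R\|}{\langle e,R\rangle}=\psi(a).\tag{12}$$

Replace $P$ by $P_\epsilon$ and recompute ξ and $R$. This changes the left side of (12) arbitrarily little.

Choose $g>0$ such that $J=(I-\alpha P)^{-1}g$ is not orthogonal to $R$. Then choose $s\ne0$ such that $V=J+se$ is orthogonal to $R$. Let $\mathcal V$ be a two-dimensional subspace of $R^\perp$ containing both $V$ and $e-\langle e,R\rangle R/\|R\|^2$. Take $G$ larger than all entries of $J$, $V$ and $g+\alpha PV$.

For either operator, $V^*=J$ and the residual at $V$ is $sR$. Thus $V=\Phi r^*$, and its error is $|s|\,\|e\|$. The distance from $J$ to $\mathcal V$ is $|s|\langle e,R\rangle/\|R\|$. Their ratio is the left side of (12), which proves (11).

In case 1), relation (8) gives $\rho_{n-1}\ge\bar\alpha\cos(\pi/(n-1))\ge\bar\alpha^2$. Both sides of (11) then equal $(1-\bar\alpha^2)^{-1/2}$. In case 2), $\psi(a)=\sqrt{2/(1-a)}$, and (8) gives $1-\rho_n\sim\pi^2/(2n^2)$. ■

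## V. The Exploration Limit for the Best Restart Distribution

Theorem 1 covers every exploration matrix, and its gain vanishes on large state spaces. In practice, the user knows the features and can choose how to explore.

Call β *safe for $m$ features* if the following holds. For every $n$ and every $\Phi\in\mathbb R^{n\times m}$ of rank $m$, some restart distribution ν makes the scheme $(P,\beta I,\mathbf 1\nu',\Phi)$ convergent for all irreducible $P$. Let $\hat\beta_m$ be the supremum of the numbers $b<1$ such that every $\beta\in(0,b]$ is safe.

We use the Kiefer–Wolfowitz theorem [14], which was applied to approximate policy iteration in [15]. It states that any probability vector ν maximising $\det\sum_i\nu_i\phi(i)\phi(i)'$ satisfies

$$\max_iV(i)^2\le m\sum_i\nu_iV(i)^2\qquad\text{for all }V\in\mathcal V.\tag{13}$$

*Theorem 3:* Let $m\ge2$ and $\Delta_m=(2\pi\alpha\ln\alpha/\ln m)^2$.

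1) For fixed α and $m\to\infty$,

$$\hat\beta_m=1-\alpha^2+(1+o(1))\Delta_m.$$

Moreover, each fixed $\beta\in(1-\alpha^2,1)$ is unsafe for all sufficiently large $m$.

2) For all α and $m$, $\hat\beta_m\ge(1-\alpha^2)/(1-\alpha^2/m)$. For fixed $m$, $\hat\beta_m/(1-\alpha^2)\to m/(m-1)$ as $\alpha\to1$.

Any ν satisfying (13) achieves these lower bounds on $\hat\beta_m$, with an error constant that depends only on α, β and $m$.

*Proof:* *Achievability.* Let ν satisfy (13). By summation, every $h\in\mathcal K$ satisfies the same inequality. Put $x_t=(E[h(X_t)^2])^{1/2}$, so that $x_t^2\le mx_0^2$. By (4) and the Cauchy–Schwarz inequality,

$$\frac{\langle h,Ph\rangle}{\|h\|^2}\le\frac{C(x)}{S(x)}.$$

A first bound adapts the one-step argument of [6]. We have $S(x)\le mx_0^2/\beta$ and $C(x)^2\le S(x)(S(x)-x_0^2)/\gamma$. Therefore

$$w^2\le(1-\beta/m)/\gamma.\tag{14}$$

By Lemma 3, every $\beta<(1-\alpha^2)/(1-\alpha^2/m)$ is safe.

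For large $m$, apply case (b) of Lemma 2 with $N=\lceil\ln m/\ln(1/\gamma)\rceil$. This gives

$$\sqrt\gamma\,w\le1-\frac1{2L_N^2}.\tag{15}$$

Fix $\delta\in(0,1)$ and let $1-\alpha^2\le\beta\le1-\alpha^2+(1-\delta)\Delta_m$. Uniformly in this range, $\gamma\to\alpha^2$ and $\alpha^2/L_N^2\sim\Delta_m$. Thus, for large $m$,

$$\gamma\alpha^2w^2\le\alpha^2-(1+o(1))\Delta_m<\gamma,$$

and β is safe. Neither (14) nor (15) involves $n$ or $P$, so (9) gives the claim on the error constant.

*Impossibility.* Let $x$ be a nonzero, nonnegative sequence that has $x_0=0$ and is constant from $t=N$ on. We show that β is unsafe whenever

$$(m-1)\beta\big(\alpha C(x)-S(x)\big)>b(x):=\max_{t\ge0}(x_t^2-\alpha x_tx_{t+1}).\tag{16}$$

Note that $b(x)\ge0$. Take $m$ blocks of states $(l,t)$, with $1\le l\le m$ and $1\le t\le N$. Feature $l$ equals $x_t$ at $(l,t)$ and vanishes outside block $l$.

Given any ν, choose a block $l$ of ν-mass $p\le1/m$, and let $f$ be its feature. Let $P$ send all states outside this block to $(l,1)$, and send $(l,t)$ to $(l,\min\{t+1,N\})$.

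A trajectory started outside the block has $f(X_t)=x_t$. Along a trajectory started inside, every term $\alpha f(X_t)f(X_{t+1})-f(X_t)^2$ is at least $-b(x)$. By (4) and (16),

$$\alpha\langle f,Pf\rangle-\|f\|^2\ge(1-p)\beta\big(\alpha C(x)-S(x)\big)-p\,b(x)>0.$$

The inequality persists for $P_\epsilon$, so Lemma 4 gives divergence.

For the sine sequence, $b(x)\le\gamma^{-N}$. By (7), condition (16) holds if

$$(m-1)\frac{\beta N}2\big(\bar\alpha\cos(\pi/N)-1\big)>\gamma^{-N}.\tag{17}$$

For fixed $\beta>1-\alpha^2$, choose $N$ with $\bar\alpha\cos(\pi/N)>1$. Then (17) holds for all large $m$.

Next let $\beta=1-\alpha^2+(1+\delta)\Delta_m$. Choose $\eta\in(0,1)$ with $(1+\delta)(1-\eta)^2>1$, and set $N=\lfloor(1-\eta)\ln m/\ln(1/\gamma)\rfloor$. Taylor expansion gives

$$\bar\alpha\cos(\pi/N)-1=\frac{\Delta_m}{2\alpha^2}\Big(1+\delta-(1-\eta)^{-2}+o(1)\Big).$$

The left side of (17) is therefore positive and of order $m/\ln m$, while the right side is at most $m^{1-\eta}$. Since δ is arbitrary, 1) follows.

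Finally, let $\beta=c(1-\alpha^2)$ with $c>m/(m-1)$, and take $x_t=\min\{t/N,1\}$. Then $b(x)=1-\alpha$. As $\alpha\to1$ with $N$ fixed, $\beta C(x)\to1$ and $C(x)-S(x)\to(N-1)/(2N)$. Hence

$$\frac{\beta(\alpha C(x)-S(x))}{1-\alpha}\to c\Big(1-\frac1N\Big)-1.$$

For large $N$, this limit exceeds $1/(m-1)$. So (16) holds for α near one, which completes 2). ■

## VI. An Illustrative Example

The parking lot model of [4, Sec. VI] has $\alpha=0.95$. Its $n=286$ states are the nonnegative integer triples with sum at most 10, and its $m=4$ features span the affine functions. The condition of [4] allows $\beta<0.0975$.

By (10), $0.0975<\bar\beta_{286}<0.09761$. Thus a guarantee that uses only α, $n$ and β can raise the limit by at most $1.1\times10^{-4}$. With two states, the limit would be about $0.181$. At the level $\beta=0.00353$ used in [4], Theorem 2 shows that the error constant, about $3.26$, is optimal over all problems of this size.

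Using the features gives a larger gain. An affine function attains its largest absolute value at one of the four vertices of the state space: the empty lot and the three lots filled at a single price. The uniform distribution on these states therefore satisfies (13). By Theorem 3, restarting from it guarantees convergence for every $\beta\le0.1259$ and every irreducible transition matrix. This is 29% more exploration than the original condition permits.

## VII. Conclusion

This letter has determined how far the condition $\beta<1-\alpha^2$ can be relaxed for PVI and LSPE in the worst case. For arbitrary exploration on $n$ states, the limit is the root of $\alpha W_n(\beta)=1$, and a path with an absorbing end is extremal. The same chain shows that the known error constant is optimal once $n$ is large enough. For fixed α, restarts chosen from $m$ features gain a margin of order $1/\ln^2m$ on every finite state space, and an optimal design attains the best leading constant.

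Two questions are not settled here: convergence at exactly $\beta=\bar\beta_n$, and the value of $\hat\beta_m$ for fixed $m$ and α.
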